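# Test Rewards in the Kernel: A Short Proof of the Optimality of Spectral Advantage Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang et al. (2026) show that their Spectral Universal Advantage Features (SUAF) give the best rank-$k$ approximation of the delayed advantage, both on average over rewards and in the worst case. Their proof invokes the Eckart–Young–Mirsky theorem once for each criterion. We prove both claims at full strength from one elementary fact: $j-1$ homogeneous linear equations in $j$ unknowns have a nonzero solution. For any competing approximation, this fact supplies orthonormal rewards that the competitor maps to zero. The first reward gives the minimax bound, and summing their errors gives the average-case bound. No approximation theorem or singular-value inequality is used. The same fact, applied to explicit mixtures of immediate and delayed rewards, proves the spectral floor for the full advantage operator.

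## 1 Introduction

An agent that faces many tasks in one environment can store a few features and describe each new reward by its coefficients on them (Barreto et al., 2017). Ollivier (2025) related the best choice of features to the map from rewards to advantages. Tang et al. (2026) compute the immediate part of this map exactly and compress the delayed part. Their main result, Theorem 3.2, says that spectral truncation is the optimal compression under an average-case and a minimax criterion. It is accompanied by an exact expansion (their Theorem 3.1) and a lower bound for compressing the whole map (their Theorem 3.3).

Their proof of Theorem 3.2 changes coordinates and cites the low-rank approximation theorem of Schmidt (1907), Eckart and Young (1936) and Mirsky (1960) in two norms. This citation contains the difficulty, since Theorem 3.2 in turn implies the matrix theorem in those norms (Appendix A.2). A simpler proof must therefore compete with the short proofs of the matrix theorem. The ones we know either treat the two norms by different arguments or analyze the singular values of the competitor's error. Can a single argument do without that analysis?

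We give one that uses **test rewards**. It starts from the textbook proof for the operator norm, which finds one vector in the competitor's kernel (Golub and Van Loan, 2013). We repeat that choice, each time allowing one more spectral mode and requiring orthogonality to the earlier choices. The extra dimension pays for the extra constraint. Choosing orthonormal vectors from nested subspaces is a classical device (Wielandt, 1955; Hersch and Zwahlen, 1962). Using it inside the kernel makes the competitor disappear from the calculation.

This note makes three contributions:

1. It proves average-case and minimax optimality with one construction. The only decomposition used is the one that defines SUAF.
2. It proves the spectral floor with one test reward, without adjoints or eigenvalue monotonicity.
3. It identifies the steps saved relative to the shortest earlier proofs (Appendix A.1).

The theorems are due to Tang et al., and we keep their numbering. Their later results on policy improvement are outside our scope.

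## 2 Preliminaries

### 2.1 Markov decision processes

Fix a finite MDP with states $\mathcal S$, actions $\mathcal A$, an initial distribution, a discount $\gamma\in[0,1)$ and a policy $\pi$. The letters $x,y$ denote state–action pairs. The discounted occupancy, the positive-lag successor measure and the future marginal are

$$
d(x)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(x_t=x),
$$

$$
M(y\mid x)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb P_\pi(x_t=y\mid x_0=x),
\qquad
\nu(y)=\sum_x d(x)M(y\mid x).
$$

Tang et al. write these as $d^\pi$, $M^{+,\pi}$ and $\nu^{+,\pi}$. Let

$$
(Cu)(s,a)=u(s,a)-\sum_{a'}\pi(a'\mid s)u(s,a').
$$

We call $u$ *centered* if $Cu=u$, and *state-only* if it does not depend on the action. A reward $r$ has action value $Q_r(x)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[r(x_t)\mid x_0=x]$ and advantage $A_r=CQ_r$.

### 2.2 Spectral advantage features

Put

$$
\Delta(y\mid s,a)=M(y\mid s,a)-\sum_{a'}\pi(a'\mid s)M(y\mid s,a').
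$$

SUAF is defined by taking a singular value decomposition (SVD) of the matrix $\sqrt{d(x)/\nu(y)}\,\Delta(y\mid x)$ and dividing the left and right singular vectors by $\sqrt d$ and $\sqrt\nu$. Written out, this definition says

$$
\Delta(y\mid x)=\nu(y)\sum_{i=1}^R\sigma_i f_i(x)g_i(y)
\qquad(x\in\operatorname{supp}d,\ y\in\operatorname{supp}\nu). \tag{1}
$$

Here $\sigma_1\ge\dots\ge\sigma_R>0$, the $f_i$ are orthonormal in $L^2(d)$, and the $g_i$ are orthonormal in $L^2(\nu)$. We write $m=|\operatorname{supp}\nu|$ and $\tau_i=\frac{\gamma}{1-\gamma}\sigma_i$, with $\tau_i=0$ for $i>R$.

## 3 Optimality of Spectral Advantage Features

This section states the three results and describes the test rewards behind them. Complete proofs are in Appendix B.

**Exact representation.** Define the delayed operator and its truncation, both from $L^2(\nu)$ to $L^2(d)$, by

$$
Dr=\sum_{i=1}^{R}\tau_i\langle g_i,r\rangle_\nu f_i,
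\qquad
D_kr=\sum_{i=1}^{\min(k,R)}\tau_i\langle g_i,r\rangle_\nu f_i .
$$

**Theorem 3.1 (Expansion of the advantage).** *Every reward $r$ satisfies $A_r=Cr+Dr$ on $\operatorname{supp}d$.*

**Average-case and minimax optimality.** A competitor is a linear map $K:L^2(\nu)\to L^2(d)$, used to predict the advantage by $Cr+Kr$. In the notation of Tang et al., $K=\frac{\gamma}{1-\gamma}\widehat{\mathcal T}^{+,\pi}$, and rank-$k$ SUAF is $K=D_k$. The squared error is

$$
e_K(r)=\|A_r-(Cr+Kr)\|_d^2=\|Dr-Kr\|_d^2 .
$$

It depends only on the values of $r$ on $\operatorname{supp}\nu$.

**Theorem 3.2 (Optimality of truncation).** *Let $k\ge0$, and let $\mathbb E_r$ denote the uniform average over the unit sphere of $L^2(\nu)$. Then*

$$
\mathbb E_r\,e_{D_k}(r)=\min_{\operatorname{rank}K\le k}\mathbb E_r\,e_K(r)=\frac1m\sum_{i>k}\tau_i^2,
$$

$$
\sup_{\|r\|_\nu\le1}e_{D_k}(r)=\min_{\operatorname{rank}K\le k}\ \sup_{\|r\|_\nu\le1}e_K(r)=\tau_{k+1}^2 .
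$$

Truncation has error $\tau_j^2$ on each discarded mode $g_j$. The proof shows that every competitor has its own orthonormal list of discarded rewards $v_{k+1},\dots,v_R$, with error at least $\tau_j^2$ on $v_j$.

**The spectral floor.** Suppose now that the rank budget must also cover the immediate term. Let $d_S$ and $\nu_S$ be the state marginals of $d$ and $\nu$.

**Theorem 3.3 (Cost of compressing the full advantage).** *Suppose that $\gamma>0$ and that $d$ and $\nu$ are strictly positive. Let $\alpha$ and $\bar\alpha$ be the minimum and maximum of $d_S/\nu_S$, and let $q=|\mathcal S|(|\mathcal A|-1)$. For $0\le k<q$,*

$$
\alpha+\tau_{k+1}^2
\ \le\
\inf_{\operatorname{rank}K\le k}\ \sup_{\|r\|_\nu\le1}\|A_r-Kr\|_d^2
\ \le\
\bar\alpha+\tau_{k+1}^2 .
$$

*In particular, the middle quantity equals $1+\tau_{k+1}^2$ when $\nu=d$.*

Tang et al. state the lower bound and the equality case. We include the upper bound because it is no harder than the equality case.

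The floor arises because there are two orthogonal ways to produce an advantage along $f_i$: immediately, with the reward $f_i$, or with a delay, with the reward $g_i$. The test reward is a combination of the mixtures $\alpha f_i+\tau_i g_i$.

## 4 Conclusion

Both optimality properties of SUAF follow from evaluating a competitor on rewards that it maps to zero. Counting equations produces these rewards, and the definition of the features gives their errors. Mixing in an immediate reward gives the spectral floor in the same way.

## References

- A. S. Bandeira, A. Singer and T. Strohmer. *Mathematics of Data Science.* arXiv:2607.11938, 2026.
- A. Barreto et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.
- A. Blum, J. Hopcroft and R. Kannan. *Foundations of Data Science.* Cambridge University Press, 2020.
- C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika* 1, 1936.
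- G. H. Golub and C. F. Van Loan. *Matrix Computations*, 4th edition. Johns Hopkins University Press, 2013.
- J. Hersch and B. Zwahlen. Évaluations par défaut pour une somme quelconque de valeurs propres d'un opérateur $C=A+B$ (title abridged). *C. R. Acad. Sci. Paris* 254, 1962.
- C.-K. Li and G. Strang. An elementary proof of Mirsky's low rank approximation theorem. *Electron. J. Linear Algebra* 36, 2020.
- L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11, 1960.
- Y. Ollivier. Which features are best for successor features? arXiv:2502.10790, 2025.
- E. Schmidt. Zur Theorie der linearen und nichtlinearen Integralgleichungen, I. *Math. Ann.* 63, 1907.
- G. W. Stewart. On the early history of the singular value decomposition. *SIAM Review* 35, 1993.
- H. Tang, R. Miao, T. Peng, L. Nguyen, C. Wang, J. Li and W. Ding. SUAF: Spectral universal advantage features for zero-shot policy improvement. arXiv:2611.27919, 2026.
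- H. Weyl. Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen. *Math. Ann.* 71, 1912.
- H. Wielandt. An extremum property of sums of eigenvalues. *Proc. Amer. Math. Soc.* 6, 1955.
- C. Zheng, R. K. Jayanth and B. Eysenbach. Can we really learn one representation to optimize all rewards? arXiv:2602.11399, 2026.

## Appendix A Related Works and Discussion

### A.1 Related works

**Proofs of low-rank optimality.** The average case of Theorem 3.2 corresponds to the Frobenius norm, and the worst case to the operator norm. Table 1 lists what each approach needs once the SVD of $D$ is given. Stewart (1993) describes the arguments of Schmidt and Weyl.

*Table 1: Ingredients of the two lower bounds.*

| Approach | Worst case | Average case |
|---|---|---|
| Tang et al. (2026) | Cites Eckart–Young–Mirsky | Cites Eckart–Young–Mirsky |
| Projection, after Schmidt (1907) | Separate kernel-vector argument | Reduction to a projection, constraints on its diagonal weights, and an inequality for the weighted sum |
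| Best-fit subspaces (Blum et al., 2020) | Separate kernel-vector argument | Reduction to a projection, and induction on optimal subspaces |
| Trace inequality (Bandeira et al., 2026) | Separate argument | Von Neumann's trace inequality |
| Weyl (1912); Li and Strang (2020) | First case of $\sigma_j(D-K)\ge\sigma_{k+j}(D)$ | SVD of $D-K$, a dimension count proving this inequality, and summation |
| **This note** | One kernel vector | The same choice repeated, and summation |

**The closest argument.** Weyl's approach also handles both criteria at once. Written out in full, it takes an SVD of $D-K$ and finds a kernel vector of $K$ orthogonal to the leading singular vectors of $D-K$. It then bounds the error on that vector from above and from below.

We impose orthogonality to the *previous test vectors* instead. The test vectors are then orthonormal, so their errors can be added directly. This removes the second SVD and the upper estimate. Weyl's approach extends to every unitarily invariant norm, which Theorem 3.2 does not require and we do not claim.

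**Origins of the ingredients.** The first test vector is the standard one (Golub and Van Loan, 2013). Orthonormal vectors in nested subspaces appear in the work of Wielandt (1955) and Hersch and Zwahlen (1962) on eigenvalue sums, and Blum et al. (2020) make a related choice of basis. We know no source that arranges the proof as in Appendix B.3, although so short an argument may be folklore.

**Reward representations.** Zheng et al. (2026, Appendix C.2) use a reward in the null space of a representation to show that low-rank forward–backward models can have arbitrarily large errors. The orthogonality of immediate and delayed effects used in Appendix B.4 is due to Tang et al. They express it as an identity involving adjoints, then apply eigenvalue monotonicity and the approximation theorem. Our test reward replaces those three steps. When $\nu=d$, the mixtures $f_i+\tau_ig_i$ are, up to scale, right singular functions of the full advantage operator studied by Ollivier (2025).

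### A.2 Relation to the matrix theorem

This subsection justifies the comparison in Table 1 and is not used in the proofs. We show that the MDP structure does not restrict the spectrum except in scale.

Take $\gamma>0$ and $1\ge\varepsilon_1\ge\dots\ge\varepsilon_n>0$. Use states $s_i,s_i^+,s_i^-$ for $i\le n$, actions $a=\pm1$, the uniform policy, and a uniform start among the $s_i$. Action $a$ at $s_i$ leads to the absorbing state $s_i^\pm$ with probability $(1\pm a\varepsilon_i)/2$.

Then $d_S(s_i)=(1-\gamma)/n$ and $\nu(s_i^\pm,a')=1/(4n)$. The only nonzero entries of $\Delta$ are $\Delta(s_i^\pm,a'\mid s_i,a)=\pm a\varepsilon_i/4$. Hence (1) holds with

$$
f_i=\sqrt{\tfrac{n}{1-\gamma}}\;a\,\mathbf 1_{s=s_i},
\qquad
g_i=\sqrt n\,\bigl(\mathbf 1_{s=s_i^+}-\mathbf 1_{s=s_i^-}\bigr),
\qquad
\sigma_i=\sqrt{1-\gamma}\,\varepsilon_i .
$$

After scaling, any nonzero real matrix $B$ therefore has the same nonzero singular values as some $D$. Matching singular vectors gives $D=UBV$ with partial isometries $U$ and $V$. An approximant $B'$ of $B$ gives the approximant $UB'V$ of $D$, with no larger rank and no larger error in either norm. Thus Theorem 3.2 implies the Eckart–Young–Mirsky theorem for real matrices in the Frobenius and operator norms.

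## Appendix B Theory Proofs

### B.1 Assumptions

Theorems 3.1 and 3.2 use only the definitions in Section 2. They require neither full support nor stationarity, and singular values may repeat. Theorem 3.3 also uses the positivity assumptions in its statement, as in Tang et al. None of the cited results is used below.

### B.2 Proof of Theorem 3.1

Separating the term $t=0$ gives

$$
Q_r(x)=r(x)+\frac{\gamma}{1-\gamma}\sum_yM(y\mid x)r(y).
$$

For $x\in\operatorname{supp}d$, only $y\in\operatorname{supp}\nu$ contribute, since $\nu(y)\ge d(x)M(y\mid x)$. At such an $x$, the operator $C$ averages only over pairs in $\operatorname{supp}d$. Applying $C$ turns the first term into $Cr$ and $M$ into $\Delta$. Substituting (1) gives $A_r=Cr+Dr$. $\square$

### B.3 Proof of Theorem 3.2

If $k\ge R$, then $D_k=D$ and every quantity is zero. Assume $k<R$.

**Step 1: The error of truncation.** In any orthonormal basis, the coordinates $z_i$ of a uniform unit reward satisfy

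$$
\mathbb E[z_iz_j]=\mathbf 1(i=j)/m, \tag{2}
$$

by symmetry under sign changes and permutations. Hence

$$
e_{D_k}(r)=\sum_{i=k+1}^R\tau_i^2\langle g_i,r\rangle_\nu^2
$$

has mean $\frac1m\sum_{i>k}\tau_i^2$. Its maximum on the unit ball is $\tau_{k+1}^2$, attained at $g_{k+1}$.

**Step 2: The error of a competitor.** Let $\operatorname{rank}K\le k$. For $j=k+1,\dots,R$ in turn, choose a unit reward

$$
v_j\in\operatorname{span}(g_1,\dots,g_j)
\quad\text{with}\quad
Kv_j=0
\quad\text{and}\quad
v_j\perp v_{k+1},\dots,v_{j-1}.
$$

This is possible because the requirements amount to at most $k+(j-1-k)=j-1$ homogeneous linear equations on a space of dimension $j$. Since $Kv_j=0$,

$$
e_K(v_j)=\|Dv_j\|_d^2=\sum_{i\le j}\tau_i^2\langle g_i,v_j\rangle_\nu^2\ \ge\ \tau_j^2 .
$$

The case $j=k+1$ is the minimax bound. For the average, complete $v_{k+1},\dots,v_R$ to an orthonormal basis $v_1,\dots,v_m$. Expanding the square and using (2),

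$$
\mathbb E_r\,e_K(r)=\frac1m\sum_{j=1}^m e_K(v_j)\ \ge\ \frac1m\sum_{j>k}\tau_j^2 . \qquad\square
$$

### B.4 Proof of Theorem 3.3

Both $d$ and $\nu$ draw the action from $\pi$ given the state. Therefore centered functions are $\nu$-orthogonal to state-only functions, and every $u$ satisfies

$$
\alpha\|u\|_\nu^2\le\|u\|_d^2\le\bar\alpha\|u\|_\nu^2 . \tag{3}
$$

**Step 1: Using the features as rewards.** For $y=(s',a')$, both $\Delta(y\mid x)$ and $\nu(y)$ depend on $a'$ only through the factor $\pi(a'\mid s')$, which cancels in their ratio. By (1) and the linear independence of the $f_i$, each $g_i$ is therefore state-only. Theorem 3.1 gives $A_{g_i}=\tau_if_i$. Since advantages are centered and $\tau_i>0$ for $i\le R$, each $f_i$ is centered.

The centered functions form a space of dimension $q$. Extend $f_1,\dots,f_R$ to a $d$-orthonormal basis $f_1,\dots,f_q$ of this space, and put $g_i=0$ for $i>R$. Every $f_i$ is $\nu$-orthogonal to every $g_j$, so Theorem 3.1 yields

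$$
A_{f_i}=f_i,\qquad A_{g_i}=\tau_if_i\qquad(1\le i\le q). \tag{4}
$$

**Step 2: The lower bound.** Let $\operatorname{rank}K\le k$, and put $\lambda_i=\alpha+\tau_i^2>0$. By solving at most $k$ homogeneous equations, choose a nonzero $b\in\mathbb R^{k+1}$ such that

$$
r=\sum_{i=1}^{k+1}b_i(\alpha f_i+\tau_ig_i)
\quad\text{satisfies}\quad Kr=0 .
$$

By (4), $A_r=\sum_i\lambda_ib_if_i$. This is nonzero, so $r\neq0$. Orthogonality and (3) give

$$
\|r\|_\nu^2=\alpha^2\Bigl\|\sum_ib_if_i\Bigr\|_\nu^2+\sum_i\tau_i^2b_i^2\ \le\ \sum_i\lambda_ib_i^2 .
$$

Consequently,

$$
\|A_r-Kr\|_d^2=\sum_i\lambda_i^2b_i^2\ \ge\ \lambda_{k+1}\|r\|_\nu^2 .
$$

Normalizing $r$ proves the lower bound.

**Step 3: The upper bound.** Let $\Pi$ be the $d$-orthogonal projection onto $\operatorname{span}(f_1,\dots,f_k)$, and take $Kr=\Pi A_r$. Write $r=u+w$, where $u=Cr$ is centered and $w$ is state-only. Then $A_r=u+Dw$, so

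$$
A_r-Kr=(I-\Pi)u+(D-D_k)w .
$$

By (3) and the Cauchy–Schwarz inequality,

$$
\|A_r-Kr\|_d\le\sqrt{\bar\alpha}\,\|u\|_\nu+\tau_{k+1}\|w\|_\nu\le\sqrt{\bar\alpha+\tau_{k+1}^2}\;\|r\|_\nu .
$$

If $\nu=d$, then $\alpha=\bar\alpha=1$ and the two bounds coincide. $\square$
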